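# When an arbitrary trend costs nothing in testing minimal repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analyses of a repairable system often assume minimal repair, that is, a nonhomogeneous Poisson process. This paper studies how well that assumption can be tested from one record of exact failure times, when the level must hold for every continuous cumulative rate. The alternatives are trend-renewal processes. For a gamma renewal law of shape $k\ge1$ and a slowly changing trend, we prove that the optimal error exponent equals the one for a completely known trend if and only if $k\le3$. The proof rests on a new inequality. For three or more independent points with a common law on a circle, the expected product of the $\delta$th powers of the spacings, $0<\delta\le2$, is largest when the law is uniform. The inequality also gives an explicit graphical check with finite-sample level. Finally, an arbitrary trend under the null causes no loss of asymptotic local power against regular alternatives with a concave score, such as Weibull ageing, under a bound on the variation of the alternative's trend.

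*Keywords:* Minimal repair; Trend-renewal process; Spacings; Log-concave polynomials; Error exponent.

*2020 MSC:* 62M07, 62N05, 60G55, 60E15

**Nomenclature**

| | |
|---|---|
| ROCOF | Rate of occurrence of failures |
| NHPP | Nonhomogeneous Poisson process |
| TRP | Trend-renewal process |
| $\Pi_\Lambda$, $\Pi$ | Laws of the NHPP with cumulative rate $\Lambda$, and with unit rate |
| $\bar F$, $\hat f$ | Survival function and Laplace transform of a law $F$ with density $f$ |
| $\Phi$, $z_p$ | Standard normal distribution function, and $\Phi^{-1}(1-p)$ |
| $\gamma$ | Euler's constant |

## 1. INTRODUCTION

The failure record of a repairable system reflects both a trend in calendar time and the effect of each repair. Under minimal repair the second effect is absent, the failures form an NHPP, and the ROCOF describes the process completely (Ascher and Feingold[1]). Variances, confidence intervals and replacement rules are routinely derived from this assumption, so it has to be checked.

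Our starting point is the check used by Gámiz *et al.*[2] before their multiscale analysis of the ROCOF. Following Gámiz and Lindqvist[3], they estimate the cumulative rate, transform the failure times with it, and compare the transformed gaps with the exponential law. There is a circularity here. The later analysis is designed to avoid any choice of bandwidth, but the check that supports it needs a good estimate of the trend. Tests for arrival data rely in a similar way on a nearly piecewise constant rate (Brown *et al.*[4], Kim and Whitt[5]). We ask how much power is lost if the null hypothesis allows any trend at all.

Sometimes everything is lost. Kingman[6] and Grandell[7] identified the renewal processes that are mixtures of NHPPs, or Cox processes. They include the gamma and Weibull renewal processes with shape below one (Yannaros[8]). Nontrivial tests exist nevertheless. Amarasingham *et al.*[9] test Poisson counts with arbitrary means, and Hutter[10] tests independence of exchangeable data through their multiplicities. The closest result is Theorem 5.2 of the recent preprint[11]. It gives tests that are valid under every Cox law and consistent against every stationary non-Cox law that is ergodic under integer shifts. That theorem concerns consistency, and does not determine optimal error exponents or local power.

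This paper addresses both quantities for the trend-renewal processes of Lindqvist *et al.*[12]. One might expect a null hypothesis this large always to cost something, since a rate that oscillates as fast as failures occur can imitate part of their regularity. We show that it often costs nothing. For the inhomogeneous gamma process of Berman[13], with shape $k$ and a slowly changing trend, there are three regimes:

- For $k<1$, no test has power above its level.
- For $1\le k\le3$, the optimal error exponent is the same as if the trend were known exactly.
- For $k>3$, it is positive but strictly smaller.

The main tool is an extremal inequality for spacings. We derive it from the theory of log-concave polynomials of Anari *et al.*[14], developed independently by Brändén and Huh[15].

Section 2 introduces the model and the optimal exponent. Section 3 states the inequality, and Section 4 uses it to determine when an arbitrary trend has a cost. Section 5 constructs a graphical check and a locally efficient test. Section 6 concludes. The proofs are in the appendices.

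## 2. THE TESTING PROBLEM AND ITS ERROR EXPONENT

### 2.1. Model

Let $\mathcal L$ be the set of continuous nondecreasing functions $\Lambda:[0,\infty)\to[0,\infty)$ with $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$. Put $\Lambda^{-1}(s)=\inf\{t:\Lambda(t)\ge s\}$. Let $V,V_1,V_2,\dots$ be independent with law $F$, and let $S_i=V_1+\dots+V_i$. Throughout, $F$ has a density $f$ on $(0,\infty)$ and is scaled to have mean one.

The process TRP$(F,\Lambda)$ has failure times $T_i=\Lambda^{-1}(S_i)$, gaps $X_i=T_i-T_{i-1}$ with $T_0=0$, and counting process $N(t)$. It has law $\Pi_\Lambda$ when $F$ is exponential. The null hypothesis is
$$H_0:\ \text{the law of the failure times is }\Pi_\Lambda\text{ for some }\Lambda\in\mathcal L .$$
A test has level $p$ if its rejection probability is at most $p$ under every $\Pi_\Lambda$. It then keeps its level under frailty and random environments, which give mixtures of these laws.

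We use two standard properties of $\Pi_\Lambda$.

**P1.** Given $T_1,\dots,T_i$, the process restarted at $T_i$ satisfies $H_0$.

**P2.** Given $T_{m+1},T_{2(m+1)},\dots$, the groups of $m$ intermediate failures are independent. Each group is an ordered i.i.d. sample from some law on its interval.

Only the alternatives need regularity. We call $\Lambda$ *slowly changing* if $A=\Lambda^{-1}$ has a continuous positive derivative for large $s$, and $A'(s+v)/A'(s)\to1$ as $s\to\infty$, uniformly for bounded $v$. This holds if $\lambda=\Lambda'$ is positive and differentiable with $\lambda'/\lambda^2\to0$. Power-law rates and increasing log-linear rates are examples.

### 2.2. The optimal exponent

If $\Lambda$ is known, Stein's lemma shows that tests based on $n$ failures can have level $e^{-rn}$ and power tending to one for $r<\kappa(F)$, but not for $r>\kappa(F)$. Here
$$\kappa(F)=1+\int f\log f \tag{1}$$
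is the Kullback–Leibler divergence of $F$ from the unit exponential law.

For $H_0$, let $\mathcal E_n$ be the set of positive Borel functions $g$ with bounded logarithm such that $g(X_1,\dots,X_n)$ has mean at most one under every $\Pi_\Lambda$. These are e-values in the sense of Grünwald *et al.*[16]. Define
$$\rho(F)=\sup_{n\ge1}\ \sup_{g\in\mathcal E_n}\ \frac1n\,E\log g(V_1,\dots,V_n). \tag{2}$$
The next result shows that $\rho$ plays the role of $\kappa$ when the trend is arbitrary.

**Proposition 1.**

*(a) If a test of level $p$ based on $n$ failures has power $\pi$ against some TRP$(F,\Lambda)$, then $\pi\log(1/p)\le n\rho(F)+\log2$.*

*(b) There are statistics $M_n^*=M^*_n(T_1,\dots,T_n)$ such that $\Pi_\Lambda(\sup_nM_n^*\ge1/p)\le p$ for all $\Lambda$ and $p$, and $\liminf n^{-1}\log M_n^*\ge\rho(F)$ almost surely under every TRP$(F,\Lambda)$ with $\Lambda$ slowly changing.*

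*(c) We have $0\le\rho(F)\le\min\{1,\kappa(F)\}$, and $\rho(F)\to1$ when $F$ converges weakly to the point mass at one.*

The construction in (b) is not explicit. It adapts to an unknown trend the use of countably many block e-values, as in Degenne and Serré[17]. The bound of one nat per failure in (c) corresponds to the factor $n^n/n!$ that separates exchangeability from independence (Vovk[18]).

### 2.3. Repair laws that a trend can imitate

A Bernstein function is a nonnegative function on $(0,\infty)$ with a completely monotone derivative.

**Proposition 2.** *We have $\rho(F)=0$ if and only if $\varphi=1/\hat f-1$ is a Bernstein function. In that case, no test has power above its level against any TRP$(F,\Lambda)$.*

This is the class of Kingman[6] and Grandell[7], and the proposition is a version for exponents of the dichotomy in[11]. We include a short proof for completeness. Our subject is the opposite extreme, $\rho=\kappa$.

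## 3. AN INEQUALITY FOR SPACINGS ON A CIRCLE

Take a block of $m+1$ consecutive gaps and join the two ends of its time interval. The $m$ intermediate failures then lie on a circle of length $\ell$, with spacings $D_1,\dots,D_m$. For the first block,
$$\ell=X_1+\dots+X_{m+1},\qquad D_1=X_1+X_{m+1},\qquad D_i=X_i\quad(2\le i\le m). \tag{3}$$
By P2, under $H_0$ and given $\ell$, these are the spacings of $m$ independent points with a common unknown law $\mu$. Joining the ends creates a rotational symmetry. The following theorem uses it to identify the least favourable $\mu$.

**Theorem 1.** *Let $f:[0,\infty)\to[0,\infty)$ satisfy the following conditions.*

*A1. The function $f$ is continuous, $f(0)=0$, and $f>0$ on $(0,\infty)$.*

*A2. For every $L>0$, the kernel*
$$B_L(x,y)=1-\frac{f(|x-y|)\,f(L)}{f(\max\{x,y\})\,f(L-\min\{x,y\})} \tag{4}$$
*is positive semidefinite on $(0,L)$.*

*Then, for every $m\ge3$ and every probability law $\mu$ on a circle, the spacings of $m$ independent points satisfy*
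$$E_\mu\prod_{i=1}^mf(D_i)\le E_{\mathrm{unif}}\prod_{i=1}^mf(D_i). \tag{5}$$
*Conditions A1 and A2 hold for positive multiples of $x^\delta e^{-\theta x}$ and of $(1-e^{-ax})^\delta e^{-\theta x}$, whenever $0<\delta\le2$, $a>0$ and $\theta\in\mathbb R$.*

Nothing is assumed about $\mu$, and (5) has no remainder term. Corollary 1 below shows that the limit $\delta=2$ for powers cannot be improved.

## 4. THE COST OF AN ARBITRARY TREND

Let $P^*$ be the law of the stationary renewal process with gap law $F$, and let $E^*$ be the corresponding expectation.

**Theorem 2.**

*(a) If the density $f$ is bounded and satisfies A1 and A2, then $\rho(F)=\kappa(F)$.*

*(b) Suppose that $F$ has finite variance and $\rho(F)=\kappa(F)$. Then*
$$E^*\exp\Big\{\sum_iu(T_i)\Big\}\le\exp\Big\{\int_0^\infty(e^{u(t)}-1)\,dt\Big\} \tag{6}$$
*for all bounded Borel functions $u$ with bounded support. In turn, (6) implies $\operatorname{Re}\{1/\hat f(i\omega)\}\le1$ for every real $\omega$ with $\hat f(i\omega)\ne0$.*

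*(c) For the gamma law $F_k$ with shape $k$ and mean one,*
$$\begin{aligned}&\rho(F_k)=0&&\text{if }0<k\le1,\\ &\rho(F_k)=\kappa(F_k)&&\text{if }1\le k\le3,\\ &0<\rho(F_k)<\kappa(F_k)&&\text{if }k>3.\end{aligned}$$
*Moreover, $\rho(F_k)\to1$ as $k\to\infty$.*

Part (a) covers the lifetime of a cold standby system of two or three identical exponential units. Through the second family in Theorem 1, it also covers any system of independent identical exponential components that fails at the second or third component failure. When such a system is renewed at each failure, no mixture of NHPPs explains its record better, on the exponential scale, than the homogeneous one. By (c), this is no longer true for a standby system of four units.

Inequality (6) says that all exponential moments are bounded by those of the Poisson process. Comparisons of this kind for $u$ of one sign are associated with the weakly sub-Poisson processes of Błaszczyszyn and Yogeshwaran[19]. Here $u$ may change sign.

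**Corollary 1.** *The stationary gamma renewal process satisfies (6) for all such $u$ if and only if $1\le k\le3$. For $f(x)=x^\delta$ with $\delta>2$, and every sufficiently large $m$, inequality (5) fails for some $\mu$.*

## 5. DEVELOPMENT OF THE TESTS

### 5.1. A graphical check with finite-sample level

Fix $m\ge3$ and $0<\delta\le2$. Divide the gaps into consecutive blocks of $m+1$. For block $j$, form $\ell_j$ and $D_{j1},\dots,D_{jm}$ as in (3), and put
$$G_j=\frac{\Gamma(m+m\delta)}{\Gamma(m)\,\Gamma(1+\delta)^m}\prod_{i=1}^m\Big(\frac{D_{ji}}{\ell_j}\Big)^\delta,\qquad M_n=\prod_{j\le n/(m+1)}G_j. \tag{7}$$
The check consists of plotting $\log M_n$ against $T_n$. Minimal repair is rejected if the curve reaches the line $\log(1/p)$. No trend is estimated.

Apart from the joined end gaps, $\log G_j$ is an affine function of the statistic of Moran[20]. Scale-free statistics of neighbouring gaps were used by Miura *et al.*[21] to remove slowly changing rates. The new feature of (7) is its validity for every rate.

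**Theorem 3.**

*(a) For all $\Lambda\in\mathcal L$ and $0<p<1$, we have $\Pi_\Lambda(\sup_nM_n\ge1/p)\le p$.*

*(b) Suppose that $E\log V>-\infty$, and define*
$$r_F(\delta)=\delta(E\log V-1)+(1+\delta)\log(1+\delta)-\log\Gamma(1+\delta). \tag{8}$$
*Under TRP$(F,\Lambda)$ with $\Lambda$ slowly changing,*
$$\liminf_{n\to\infty}\frac{\log M_n}{n}\ge\frac{m\,r_F(\delta)-3}{m+1}\quad\text{almost surely}.$$
*Consequently, $\rho(F)\ge r_F(\delta)$.*

*(c) For $1<k\le3$, we have $r_{F_k}(k-1)=\kappa(F_k)$. If $F$ is not exponential and $\int_t^\infty\bar F\le e^{-t}$ for all $t\ge0$, then $r_F(\delta)>0$ for all sufficiently small $\delta$.*

By (a), observation may stop at any time. The integral condition in (c) is the "harmonic new better than used in expectation" property. It holds for every law with increasing failure rate.

Table 1 evaluates (1) and (8). For the Weibull law with shape $\beta$, it uses
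$$E\log V=-\gamma/\beta-\log\Gamma(1+1/\beta),\qquad \kappa=\log\beta+\log\Gamma(1+1/\beta)-\gamma(1-1/\beta).$$

Table 1: Evidence per failure, in nats, with an arbitrary and with a known trend.

| Renewal law | $\delta$ | $r_F(\delta)$ | $\kappa(F)$ | $\rho(F)/\kappa(F)$ |
|---|---|---|---|---|
| Gamma, shape 2 | 1 | 0.116 | 0.116 | 1 |
| Gamma, shape 3 | 2 | 0.251 | 0.251 | 1 |
| Weibull, shape 1.5 | 1 | 0.104 | 0.111 | at least 0.93 |
| Weibull, shape 2 | 2 | 0.267 | 0.284 | at least 0.94 |

### 5.2. A locally efficient test

For small departures from minimal repair, the absence of cost extends to a much larger class. Let $\{H_\theta:\theta\ge0\}$ be a family of renewal laws with $H_0$ unit exponential, and let $\Lambda_n\in\mathcal L$. In this subsection and its proof, $H_\theta$ always denotes a member of this family. We assume the following.

**B1.** The family is differentiable in quadratic mean at $\theta=0$, with a score $h$ that is concave on $(0,\infty)$. For exponential $V$,
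$$I=\operatorname{Var}h(V)-\operatorname{Cov}(h(V),V)^2>0.$$

**B2.** The derivative $\lambda_n=\Lambda_n'$ is continuous and positive on $(0,\infty)$. The total variation of $\log\lambda_n$ on $\{t:1\le\Lambda_n(t)\le2n\}$ is $O(n^\nu)$ for some $\nu<1/2$.

Condition B1 covers gamma, Weibull, linear failure rate and Makeham ageing. Up to affine terms, their scores are $\log x$, $(1-x)\log x$, $-x^2/2$ and $-2e^{-x}$. Condition B2 allows power-law trends, and also a growing number of trend changes.

Choose concave $C^2$ functions $h_n$ on $[0,\infty)$ such that $h_n\to h$ in $L^2(e^{-x}dx)$ and
$$|h_n(0)|+\|h_n'\|_\infty+\|h_n''\|_\infty\le\log n .$$
Appendix E shows that this is possible. Take $m=\lceil\log^3n\rceil$ and $J=\lfloor n/(m+1)\rfloor$. Define
$$Z_j=\sum_{i=1}^mh_n(mD_{ji}/\ell_j)-e_n,\qquad W_n=\frac{\sum_{j\le J}Z_j}{\max\{\sum_{j\le J}Z_j^2,\ nI\}^{1/2}}, \tag{9}$$
where the constant $e_n$ makes $Z_j$ centred under $\Pi$.

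**Theorem 4.** *Assume B1 and B2, and let $0<p<1/2$ and $a>0$.*

*(a) We have $\limsup_n\sup_{\Lambda\in\mathcal L}\Pi_\Lambda(W_n>z_p)\le p$.*

*(b) Under TRP$(H_{a/\sqrt n},\Lambda_n)$, the probability that $W_n>z_p$ tends to $\Phi(a\sqrt I-z_p)$.*

*(c) No tests based on $n$ failures have larger limiting power, even if asymptotic level $p$ is required only uniformly over $\{\Pi_{b\Lambda_n}:b>0\}$.*

An analyst who assumes nothing about the trend under the null therefore has the same local power as one who knows it up to a constant factor.

## 6. CONCLUDING REMARKS

Minimal repair can be checked against ageing alternatives without first estimating the ROCOF. Under the stated conditions on the alternative's trend, this involves no loss of local power for concave scores, and no loss of exponent for gamma shapes between one and three. In contrast, the overdispersion of a gamma or Weibull renewal law with shape below one cannot be separated from a trend without further assumptions.

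The results require exact failure times and do not cover aggregated counts. Theorem 2 gives a sufficient condition and a necessary condition for $\rho=\kappa$. They settle the gamma family, but we have not shown that they agree in general. The exact value of $\rho$ remains open for gamma shapes above three and Weibull shapes above one.

## Appendix A. PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1(a).** The time change $\Lambda^{-1}$ maps $\Pi_{\Lambda_0}$ to $\Pi_{\Lambda_0\circ\Lambda}$. Composing a test with it preserves the level, so we may take $\Lambda(t)=t$. If $\psi\in[0,1]$ is the test, then $g=(1+\psi/p)/2$ belongs to $\mathcal E_n$. By concavity, $\log g\ge\psi\log(1/p)-\log2$. Taking expectations proves the claim.

**Proposition 1(b).** We first show that scale-invariant functions suffice in (2). Given $g\in\mathcal E_n$, divide $q^2$ consecutive blocks of $n$ gaps by the mean of $q$ preceding gaps. Apply $g$ to each block and multiply the results. By P1 and the scale invariance of the null hypothesis, this gives a scale-invariant member of $\mathcal E_{q+q^2n}$.

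Since $F$ has a density, the bounded function $c\mapsto E\log g(V_1/c,\dots,V_n/c)$ is continuous. By the law of large numbers, the expected logarithm per gap of the new function tends to $n^{-1}E\log g$ as $q\to\infty$.

For all integers $n$ and $b$, consider the logarithms of the scale-invariant $g\in\mathcal E_n$ with $|\log g|\le b$. Choose a countable subset that is dense in $L^1$ of the product exponential law. Enumerate all the chosen functions as $g_l\in\mathcal E_{n_l}$, $l\ge1$. Absolute continuity and bounded convergence give $\sup_ln_l^{-1}E\log g_l=\rho(F)$ for every $F$.

Let $M_{l,n}$ be the product of $g_l$ over the complete blocks of length $n_l$ among the first $n$ gaps. Put $M_n^*=\max_{l\le n}2^{-l}M_{l,n}$. By P1, each $M_{l,n}$ is a supermartingale under $\Pi_\Lambda$ along its own block ends. The maximal inequality and a union bound give the level $\sum_l2^{-l}p=p$.

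Under the alternative, consider a block that starts at $A(s)$. Measured from that time and divided by $A'(s)$, its failure times are distributed as $a_s(S_1),\dots,a_s(S_{n_l})$, where
$$a_s(v)=\{A(s+v)-A(s)\}/A'(s).$$
As $s\to\infty$, $a_s'\to1$ locally uniformly. The law of this vector therefore converges in total variation to that of $(S_1,\dots,S_{n_l})$. For a continuous compactly supported joint density this follows by a change of variables, and the general case follows by $L^1$ approximation.

The conditional mean of $\log g_l$ on successive blocks thus tends to $E\log g_l$. The strong law for bounded martingale differences gives $n^{-1}\log M_{l,n}\to n_l^{-1}E\log g_l$ almost surely, for each $l$. This proves (b).

**Proposition 1(c).** Taking $g=1$ gives $\rho\ge0$. For $g\in\mathcal E_n$, the variable $g(V_1,\dots,V_n)/\prod_if(V_i)e^{V_i}$ has mean at most one. Jensen's inequality then gives $\rho\le\kappa$.

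Next regard $g$ as a function of $t_1<\dots<t_n$. Consider the rate equal to $1/(2\varepsilon)$ on each interval $(t_i-\varepsilon,t_i+\varepsilon)$, zero elsewhere before $t_n+\varepsilon$, and one afterwards. For small $\varepsilon$, each interval contains exactly one failure with joint probability $e^{-n}$. The average of $g$ over the corresponding cube is therefore at most $e^n$. Lebesgue's differentiation theorem gives $g\le e^n$ almost everywhere, so $\rho\le1$.

Finally, reject when $|(m+1)T_i/T_{m+1}-i|<1/2$ for all $i\le m$. By P2 and the arithmetic–geometric mean inequality, this test has level $m!/m^m$. Its power against the renewal process tends to one as $F$ concentrates at one. By (a),
$$\liminf\rho(F)\ge\frac{\log(m^m/m!)-\log2}{m+1},$$
and the right side tends to one as $m\to\infty$. ∎

**Proposition 2.** Suppose that $\varphi$ is Bernstein. Since $\varphi(0+)=0$ and $\varphi(\infty)=\infty$, it is the Laplace exponent of a strictly increasing subordinator $\sigma$. The inverse $\Lambda_\sigma$ of $\sigma$ belongs to $\mathcal L$. At independent unit Poisson times, $\sigma$ has i.i.d. increments with transform $1/(1+\varphi)=\hat f$. Hence TRP$(F,\Lambda)$ is the mixture of the laws $\Pi_{\Lambda_\sigma\circ\Lambda}$. Power cannot exceed level, and Jensen's inequality gives $\rho(F)=0$.

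Conversely, let $\rho(F)=0$. If a bounded function $w$ of finitely many gaps has nonpositive mean under every $\Pi_\Lambda$, it has nonpositive mean under the renewal process. Otherwise $g=1+\varepsilon w$ would give $\rho(F)>0$ for small $\varepsilon$.

Fix $0<t<t'$, and consider the arrays
$$(i,j)\mapsto\int\frac{e^{-x}x^i}{i!}\,\frac{e^{-y}y^j}{j!}\,\xi(dx,dy),$$
where $\xi$ is a probability on $[0,\infty]^2$ and the integrand is zero at infinity. They form a compact convex set in the product topology. This set contains the law of $(N(t),N(t')-N(t))$ under every $\Pi_\Lambda$.

If the law of that pair under the renewal process lay outside the set, a finite linear combination of entries would separate it strictly. Such a combination is the mean of a bounded function of finitely many gaps, which we have just excluded. The renewal law therefore has the displayed form. Since its total mass is one, $\xi$ is carried by $[0,\infty)^2$.

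Renewal counts have all exponential moments, because $P(N(t)\ge j)\le e^{st}\hat f(s)^j$ and $\hat f(\infty)=0$. For $c>0$, put $Q_c(t)=E(1-c)^{N(t)}$. By Fubini's theorem, $Q_c(t)=\int e^{-cx}d\xi$ and $Q_c(t')=\int e^{-c(x+y)}d\xi$. Thus $Q_c$ is nonincreasing with values in $[0,1]$, and the left side of
$$s\int_0^\infty e^{-st}Q_c(t)\,dt=\frac{1-\hat f(s)}{1-(1-c)\hat f(s)}=\frac{\varphi(s)}{c+\varphi(s)}$$
is a Bernstein function. The identity holds for large $s$ by summing a geometric series, and for all $s>0$ by analyticity. Multiply by $c$ and let $c\to\infty$. Pointwise limits of Bernstein functions are Bernstein[22], so $\varphi$ is Bernstein. ∎

## Appendix B. PROOF OF THEOREM 1

We use the following criterion.

**Criterion (Anari *et al.*[14], Lemma 2.1 and Theorem 3.2).** *Let $P$ be a homogeneous polynomial of degree $m\ge2$ with nonnegative coefficients. Suppose that:*

*(i) no partial derivative of order at most $m-2$ is a sum of two nonzero polynomials in disjoint sets of variables;*

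*(ii) the Hessian of each partial derivative of order $m-2$ is negative semidefinite on some linear hyperplane.*

*Then $P$ is log-concave on the nonnegative orthant.*

Place $q>m$ equally spaced sites on the circle. For a nonempty set $S$ of sites, let $w(S)$ be the product of $f$ over its spacings. A single site has one spacing, of length $\ell$. Define
$$P(z)=\sum_{|S|=m}w(S)\prod_{x\in S}z_x .$$
A derivative that repeats a variable vanishes. In a derivative with respect to at most $m-2$ distinct variables, any two remaining variables occur together in a monomial, because $w>0$. Hence (i) holds.

For (ii), fix $S$ with $|S|=m-2\ge1$. It divides the circle into arcs. Describe a site outside $S$ by its position $x\in(0,L)$ in its arc, of length $L$, and put
$$v_x=f(x)f(L-x)/f(L)>0 .$$
Adding two sites $x,y$ in different arcs multiplies $w(S)$ by $v_xv_y$. Adding two sites $x<y$ in the same arc multiplies it by
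$$\frac{f(x)f(y-x)f(L-y)}{f(L)}=v_xv_y\{1-B_L(x,y)\}.$$
The Hessian of $\partial^SP$ has zero diagonal, which agrees with $B_L(x,x)=1$. Its quadratic form is therefore
$$w(S)\Big\{\Big(\sum_{x\notin S}v_xz_x\Big)^2-\sum_{\text{arcs}}\ \sum_{x,y\text{ in the arc}}B_L(x,y)\,v_xz_x\,v_yz_y\Big\}.$$
By A2, this is nonpositive on the hyperplane $\sum v_xz_x=0$. Thus (ii) holds and $P$ is log-concave.

The polynomial $P$ is invariant under rotation of the sites. The average of the $q$ rotations of a probability vector $z$ is the uniform vector. Log-concavity therefore gives
$$P(z)\le P(1/q,\dots,1/q).$$
Let $z$ be the law obtained by rounding $\mu$ to the sites. Since $f(0)=0$, coincident points contribute nothing, and $m!\,P(z)$ is the expected product for the rounded sample. The product $\prod f(D_i)$ is a continuous function of the $m$ points. Letting $q\to\infty$ proves (5).

It remains to check A2 for the two families. Constant factors and the factor $e^{-\theta x}$ cancel in (4). For $f(x)=x^\delta$ and $x\le y$,
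$$1-B_L(x,y)=\Big\{\frac{L(y-x)}{y(L-x)}\Big\}^\delta=\big(1-e^{-|\tau(x)-\tau(y)|}\big)^\delta,\qquad\tau(x)=\log\frac{x}{L-x}.$$
For $f(x)=(1-e^{-ax})^\delta$, the last expression again equals $1-B_L(x,y)$, now with
$$\tau(x)=\log\frac{e^{ax}-1}{e^{aL}-e^{ax}}.$$
So it suffices to show that $1-(1-e^{-|t|})^\delta$ is a positive definite function on $\mathbb R$.

For $\delta=2$ this function is $b(t)=2e^{-|t|}-e^{-2|t|}$. Its Fourier transform is
$$\frac4{1+\omega^2}-\frac4{4+\omega^2}>0 .$$
For $0<\delta<2$ the function equals $1-(1-b)^{\delta/2}$. This is a power series in $b\in[0,1]$ with nonnegative summable coefficients. It is positive definite by Schur's product theorem. ∎

## Appendix C. PROOFS OF THEOREM 2 AND COROLLARY 1

**Part (a).** Uniform circular spacings are uniformly distributed on a simplex. The right side of (5) is therefore $(m-1)!\,\ell^{1-m}f^{*m}(\ell)$, and $f^{*m}\le\|f\|_\infty$. By P2 and Theorem 1,
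$$g_m=\frac{\ell^{m-1}}{(m-1)!\,\|f\|_\infty}\prod_{i=1}^mf(D_i)$$
has mean at most one under every $\Pi_\Lambda$.

Under the renewal process, the law of large numbers and Stirling's formula give
$$m^{-1}\log g_m\xrightarrow{P}1+E\log f(V)=\kappa(F).$$
The joined gap contributes only $O_P(1)$ to $\log g_m$. For $0<r<\kappa(F)$, rejecting when $g_m\ge e^{rm}$ has level $e^{-rm}$ and power tending to one. Proposition 1(a) gives $\rho(F)\ge r$, and hence $\rho(F)=\kappa(F)$.

**Part (b).** Here $\kappa=\rho\le1$. Suppose that (6) fails for some $u$ vanishing outside $(0,L]$. Put
$$Y=\exp\Big\{\sum_iu(T_i)-\int(e^u-1)\Big\},$$
so that $1<E^*Y<\infty$. Differentiating at $\varepsilon=0$ shows that $R=1-\varepsilon+\varepsilon Y$ satisfies $c=E^*\log R>0$ for some $\varepsilon\in(0,1)$.

We build a finite mixture $Q$ of NHPPs. On each interval $((j-1)L,jL]$, $j\le J$, independently use the translate of the rate $e^u$ with probability $\varepsilon$, and rate one otherwise. Use rate one after $JL$. Then $dQ/d\Pi=\prod_{j\le J}R_j$, where the $R_j$ are the translates of $R$. By stationarity, $E^*\log R_j=c$.

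Let $g\in\mathcal E_n$, and define
$$g_j=g(X_{(j-1)n+2},\dots,X_{jn+1}),\qquad\tau=\min\{j\ge1:T_{jn+1}>JL\}.$$
By P1 and optional stopping, $E_Q\prod_{j\le\tau}g_j\le1$. The observations up to $T_{\tau n+1}$ determine all the $R_j$. On these observations, the density of $P^*$ with respect to $\Pi$ is
$$Z=\bar F(T_1)e^{T_1}\prod_{i=2}^{\tau n+1}f(X_i)e^{X_i}.$$
It follows that
$$E^*\Big[Z^{-1}\prod_{j\le\tau}g_j\prod_{j\le J}R_j\Big]\le1.$$
Jensen's inequality and Wald's identity, together with $E^*T_1=EV^2/2$, give
$$E^*\tau\cdot E\log g+Jc\le\tfrac12EV^2+n\kappa\,E^*\tau .$$
Also $n\tau\le N(JL)+n$, so $nE^*\tau\le JL+n$. Dividing by $nE^*\tau$ and letting $J\to\infty$ yields $n^{-1}E\log g\le\kappa-c/L$. Since $c$ and $L$ do not depend on $g$ or $n$, we obtain $\rho<\kappa$. This contradiction proves (6).

Now assume (6). Put $u=\varepsilon v$ and expand to second order in $\varepsilon$, which is allowed because counts have all exponential moments. This gives $\operatorname{Var}^*\sum_iv(T_i)\le\int v^2$.

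Let $\omega\ne0$, and add these inequalities for $v(t)=\cos\omega t$ and $v(t)=\sin\omega t$ on $(0,L]$. With $U=\sum_{j\ge1}F^{*j}$, the result is
$$C(L):=\int_0^L(L-x)\cos(\omega x)\,U(dx)\le\frac12\Big|\int_0^Le^{i\omega t}dt\Big|^2\le\frac2{\omega^2}.$$
For $s>0$ we therefore have
$$\operatorname{Re}\frac{\hat f(s+i\omega)}{1-\hat f(s+i\omega)}=s^2\int_0^\infty e^{-sL}C(L)\,dL\le\frac{2s}{\omega^2}.$$
Let $s\downarrow0$, noting that $|\hat f(i\omega)|<1$. The real parts of a nonzero complex number and of its reciprocal have the same sign. Hence $\operatorname{Re}\{1/\hat f(i\omega)\}\le1$.

**Part (c).** For $k\le1$, the function $\varphi(s)=(1+s/k)^k-1$ is Bernstein, so $\rho=0$. Also $\kappa(F_1)=0$. For $1<k\le3$, apply (a) with $\delta=k-1$.

For the remaining case, write $\omega=k\tan\vartheta$ with $0<\vartheta<\pi/2$. Then
$$\operatorname{Re}\{1/\hat f(i\omega)\}=\frac{\cos k\vartheta}{\cos^k\vartheta}. \tag{C.1}$$
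If $3<k\le4$, this tends to $+\infty$ as $\vartheta\uparrow\pi/2$. If $k>4$, it exceeds one at $\vartheta=2\pi/k$. By (b), $\rho<\kappa$ for all $k>3$.

Positivity follows from Theorem 3(b) and (c), whose proof does not use Theorem 2, because $F_k$ has increasing failure rate. The limit as $k\to\infty$ follows from Proposition 1(c). ∎

**Corollary 1.** For $1\le k\le3$, inequality (6) follows from (b) and (c). For $k>3$ we have just seen that (C.1) exceeds one somewhere. The same holds for $k<1$, on letting $\vartheta\uparrow\pi/2$. So (6) fails in both cases.

Finally, let $\delta>2$, and suppose that (5) holds for $x^\delta$ and all $\mu$, for infinitely many $m$. It then holds for the gamma density of shape $k=1+\delta$, since $\prod_ie^{-kD_i}=e^{-k\ell}$. The proof of (a), applied along those $m$, gives $\rho(F_k)=\kappa(F_k)$. This contradicts (c). ∎

## Appendix D. PROOF OF THEOREM 3

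**Part (a).** By the Dirichlet integral, the constant in (7) is the reciprocal of $E_{\mathrm{unif}}\prod(D_i/\ell)^\delta$. Properties P1 and P2 and Theorem 1 show that each $G_j$ has conditional mean at most one, given the earlier blocks. The maximal inequality for nonnegative supermartingales proves the claim.

**Part (b).** First take $\Lambda(t)=t$ and write $k=1+\delta$. We have $E\log D_i\ge E\log V$ and $E\log\ell\le\log(m+1)$. Stirling's bounds give
$$\log\frac{\Gamma(mk)}{\Gamma(m)}\ge m\delta\log m+mk\log k-m\delta-\tfrac12\log k-\frac1{12m}.$$
Therefore
$$E\log G_1\ge m\,r_F(\delta)-\delta-\tfrac12\log k-\frac1{12m}\ge m\,r_F(\delta)-3 .$$
The strong law proves the bound in this case.

For a slowly changing trend and all large $i$, the gap $X_i$ equals $V_i$ times the average of $A'$ over $[S_{i-1},S_i]$. Let $w_j$ be the oscillation of $\log A'$ over block $j$. Then
$$\text{the trend multiplies each }D_{ji}/\ell_j\text{ by a factor in }[e^{-w_j},e^{w_j}]. \tag{D.1}$$
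It thus changes $\log G_j$ by at most $m\delta w_j$. For every $\varepsilon>0$ and all large $j$,
$$w_j\le\varepsilon\{1+S_{j(m+1)}-S_{(j-1)(m+1)}\}.$$
The total change in $\log M_n$ is therefore $o(n)$ almost surely.

Applying Proposition 1(a) to the tests $\{M_n\ge e^{rn}\}$ gives $\rho(F)\ge(m\,r_F(\delta)-3)/(m+1)$. Now let $m\to\infty$.

**Part (c).** The first claim follows by inserting the gamma density in (1). For the second, Taylor's formula for the logarithm and the equality of the means give
$$r_F'(0)=E\log V+\gamma=\int_0^\infty t^{-2}\Big\{e^{-t}-\int_t^\infty\bar F\Big\}dt .$$
The integrand is continuous and nonnegative, and it vanishes identically only for the exponential law. Since $r_F(0)=0$, the claim follows. ∎

## Appendix E. PROOF OF THEOREM 4

**Choice of $h_n$.** Outside $[1/b,b]$, replace $h$ by its supporting lines at the two endpoints. The resulting functions are concave and Lipschitz. They lie between $h$ and a fixed supporting line at one, so they converge to $h$ in $L^2(e^{-x}dx)$ as $b\to\infty$. Smoothing by convolution preserves concavity and makes the second derivative bounded. Passing through these approximations slowly enough gives the required bound.

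Write $K=\log n$. The arguments of $h_n$ in (9) sum to $m$, so
$$|Z_j|\le B:=2mK=O(\log^4n).$$

**Part (a).** For $m$ points on the circle of length one and $0<t<1$, the sum $\sum_i(D_i-t)_+$ is the measure of the set of $x$ for which the arc $(x,x+t)$ is empty. By Jensen's inequality,
$$E_\mu\sum_i(D_i-t)_+=\int_0^1\{1-\mu(x,x+t)\}^m\,dx\ge(1-t)^m,$$
with equality for uniform $\mu$. Moreover,
$$\sum_ih_n(mD_i)=mh_n(0)+mh_n'(0)+m^2\int_0^1h_n''(mt)\sum_i(D_i-t)_+\,dt .$$
Since $h_n''\le0$, the uniform law maximizes the mean of the left side.

Condition on the block endpoints. By P2, the $Z_j$ are then independent with nonpositive means. Let $v$ be the sum of their conditional variances, put $s^2=\max\{v,nI\}$, and fix $0<\eta<1$.

By Chebyshev's inequality, $\sum Z_j^2\ge v-\eta nI$ except with probability at most $JB^4/(\eta nI)^2=o(1)$. Outside that exceptional event, rejection requires
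$$\sum_j(Z_j-EZ_j)>z_p\,s\sqrt{1-\eta}.$$
If $v\ge\eta nI$, the Berry–Esseen inequality bounds the probability of this event by
$$1-\Phi(z_p\sqrt{1-\eta})+O(B/\sqrt{\eta nI}).$$
If $v<\eta nI$, Chebyshev's inequality bounds it by $\eta/\{z_p^2(1-\eta)\}$. These bounds do not depend on $\Lambda$ or on the endpoints. Let $n\to\infty$ and then $\eta\to0$.

**Part (b).** We first work under $\Pi$ and use the usual linearization of a spacings statistic (see Sethuraman and Rao[23]). In one block put $q=m/\ell$. For each fixed $r$, the $L^r$ norm of $q-1$ is $O(m^{-1/2})$.

Separating the two joined gaps changes the block sum by $O(K)$ in $L^2$. Taylor's formula gives
$$\sum_{i=1}^{m+1}h_n(qV_i)=\sum_ih_n(V_i)+(q-1)\sum_iV_ih_n'(V_i)+O\Big(K(q-1)^2\sum_iV_i^2\Big),$$
and the last term is $O(K)$ in $L^2$. Integration by parts shows that
$$c_n:=E\{Vh_n'(V)\}=\operatorname{Cov}(h_n(V),V).$$
The sum $\sum_iV_ih_n'(V_i)$ differs from $(m+1)c_n$ by $O(K\sqrt m)$ in $L^4$. Also, $(m+1)(q-1)$ differs from $-\sum_i(V_i-1)$ by $O(1)$ in $L^2$. Consequently,
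$$Z_j=\sum_{i\in\text{block }j}\tilde h_n(V_i)+\Delta_j,\qquad\tilde h_n(x)=h_n(x)-Eh_n(V)-c_n(x-1),$$
where the $\Delta_j$ are i.i.d. and centred, with $E\Delta_j^2=O(K^2)$.

Put $c=\operatorname{Cov}(h(V),V)$ and $\tilde h(x)=h(x)-c(x-1)$. Then $\tilde h_n\to\tilde h$ in $L^2$, and $E\tilde h^2=E\tilde hh=I$. Since $JK^2=o(n)$ and $JB^4=o(n^2)$,
$$\frac1{\sqrt n}\sum_jZ_j=\frac1{\sqrt n}\sum_{i\le n}\tilde h(V_i)+o_P(1),\qquad\frac1n\sum_jZ_j^2\xrightarrow{P}I .$$
By B1, the product laws of $H_{a/\sqrt n}$ are contiguous to the exponential ones. Le Cam's third lemma[24] gives $W_n\xrightarrow{D}N(a\sqrt I,1)$ under these alternatives when the trend is constant.

Now introduce $\Lambda_n$. With probability tending to one, all blocks but the first lie in $[1,2n]$ on the scale of the $S_i$. By (D.1), the trend changes $Z_j$ by at most
$$Km\min\{2,e^{w_j}-1\}\le Bw_j .$$
It changes $Z_1$ by at most $B$, and B2 gives $\sum_{j\ge2}w_j=O(n^\nu)$. Hence $\sum Z_j$ changes by $o(\sqrt n)$ and $\sum Z_j^2$ by $o(n)$. The limit of $W_n$ is unchanged.

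**Part (c).** Compare the alternative with the single null law $\Pi_{(1-ac/\sqrt n)\Lambda_n}$. After the time change $\Lambda_n$, both have i.i.d. gaps. By local asymptotic normality[24], their log-likelihood ratio is
$$\frac a{\sqrt n}\sum_{i\le n}\tilde h(V_i)-\frac{a^2I}2+o_P(1).$$
Since $\tilde h(V)$ is uncorrelated with the scale score $V-1$, this converges in law to $N(-a^2I/2,\,a^2I)$ under that null sequence. The Neyman–Pearson lemma bounds the limiting power by $\Phi(a\sqrt I-z_p)$. ∎
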